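\documentclass[11pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb,enumerate}

\newcommand{\pL}{\partial_L}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\s}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Graded Discrete-Time Geometric Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend the necessary conditions of Kipka and Gupta for approximately critical controls to nonsmooth critical controls of saddle type. The setting is a discrete-time control system on finite-dimensional manifolds, with locally Lipschitz dynamics and costs and arbitrary closed constraints at each step. Criticality is graded by a cohomological degree $k$. Local minimizers are critical in degree zero and, when sublevel sets are compact, mountain pass levels carry controls which are critical in degree one. Our main theorem provides multipliers, possibly abnormal under state or mixed constraints, for which each time step satisfies a subdifferential inclusion of some degree, and these degrees add up to $k$. Consequently the adjoint and stationarity conditions hold with limiting subgradients and limiting normals at all but at most $k$ steps, whatever the horizon and the dimension. This bound is attained, and the case $k=0$ yields the theorem of Kipka and Gupta. We give applications to Hamiltonian maximization for control-affine convex problems, to minimax controls, and to Lie group variational integrators with Lipschitz potentials.
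\end{abstract}

\section{Introduction}

Discrete-time versions of the Pontryagin maximum principle \cite{pontryagin} have a long history \cite{boltyanskii,halkin}, and two lines of development concern us here. The first admits nonsmooth data. For minimizers in Euclidean space, necessary conditions can be written with the nonconvex limiting subdifferential \cite{mordukhovich}; see also \cite{kotpalliwar} for nonsmooth dynamics with frequency constraints. The second replaces the state space by a Lie group \cite{phogat} or a general manifold \cite{assif,kipka}.

The work of Kipka and Gupta \cite{kipka} belongs to both lines, and it treats controls which are merely critical. This matters in discrete mechanics \cite{marsden}, where trajectories need not minimize the action. They consider
\begin{equation}
\label{eq:J}
J(\s{u})=\ell(q_n)+\sum_{i=0}^{n-1}L_i(q_i,u_i),\qquad q_{i+1}=F_i(q_i,u_i),
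\end{equation}
on a product $\cU$ of closed control sets. A control is $\Delta$-critical in their sense when its \emph{descent cone}
\begin{equation}
\label{eq:cone}
D_\Delta(\s{u}):=\left\{\s{v}\in T^C_{\cU}(\s{u}) : \underline{D}J(\s{u};\s{v})<-\Delta\|\s{v}\|\right\}
\end{equation}
is empty. For $C^1$ dynamics and locally Lipschitz costs, their main result \cite[Theorem 2.2]{kipka} attaches to such a control a costate sequence, generated by limiting subgradients, which satisfies the stationarity condition at each step with error at most $\Delta$.

When the data are nonsmooth, this hypothesis misses critical points produced by minimax arguments. The function $(|u|-1)^2$ has a mountain pass at $u=0$, but the descent cone $D_0$ there consists of two rays. The conclusion fails as well, since the limiting subdifferential is $\{-2,2\}$. The usual remedy in nonsmooth critical point theory is Clarke's convexified gradient \cite{chang,lewis}. Applied to \eqref{eq:J}, it enlarges the subdifferential at every time step.

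We show that far less is needed. At a control which is critical in degree $k$, the limiting conditions fail at no more than $k$ steps. At a mountain pass there is thus at most one exceptional step, however long the horizon. For the cost $\sum_{i=0}^{n-1}(|u_i|-1)^2$, for example, the convexified conditions accept all $3^n$ controls in $\{-1,0,1\}^n$, while the conditions of degree $k$ retain only those with at most $k$ zero entries.

\subsection{Organization and Contributions}

In Section \ref{sec:main} we define $(\Delta,k)$-critical points and a corresponding subdifferential $\partial^k$, of which $\partial^0$ is the limiting one. The main result, Theorem \ref{thm:main}, states that the degree of a critical control splits as a sum of degrees of its time steps. It allows Lipschitz dynamics and closed mixed constraints, and assumes no regularity, nondegeneracy, or isolation of the critical point.

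Theorem \ref{thm:dini} gives the corresponding result in the language of \cite{kipka}. For directionally differentiable $J$, emptiness of \eqref{eq:cone} can be replaced by nonvanishing of its reduced homology in degree $k-1$, at the price of convexifying at most $k$ subgradients. The case $k=0$ needs no directional differentiability and contains \cite[Theorem 2.2]{kipka}. It also extends that theorem to Lipschitz dynamics and bounds the sum of the squared errors by $\Delta^2$. For minimizers in Euclidean space, conditions of this kind already follow from the calculus in \cite{mordukhovich}, so the principal novelty lies in the degrees $k\ge1$. Section \ref{sec:applications} contains applications and Section \ref{sec:sharp} shows that the conditions are sharp.

Several earlier ideas enter. Detecting nonsmooth critical points through the topology of sublevel sets is standard \cite{corvellec,degiovanni}. Vichery \cite{vichery} used the microsupport of sheaves \cite{ks} to define a homological subdifferential, which lies between the limiting and Clarke subdifferentials and has a sum rule. It is not graded, so it too enlarges the condition at every step. A filtration by degree appears in sheaf theory as the truncated microsupport of Kashiwara, Monteiro Fernandes and Schapira \cite{kms}. Lemma \ref{lem:split} below is a counterpart, for functions and a single degree, of the estimate for external products in that theory; we prove it directly. In optimization, the closest precedent known to us is the index of a nondegenerate stationary point of a smooth program with complementarity constraints, part of which counts biactive pairs of negative multipliers \cite{jongen,shikhman}. Finally, the use of a quadratic penalty to produce multipliers follows McShane \cite{mcshane}.

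\subsection{Definitions, Notation, and Standing Assumptions}

Let $Q,U_0,\dots,U_{n-1}$ be finite-dimensional smooth manifolds and fix $q_0\in Q$. To treat all steps alike we put
\[
M_0:=\{q_0\}\times U_0,\qquad M_i:=Q\times U_i\quad(1\le i\le n-1),\qquad M_n:=Q,
\]
and write $x_i:=(q_i,u_i)$ for $i<n$, $x_n:=q_n$, and $L_n:=\ell$.

\textbf{Standing Assumptions:} \emph{The maps $F_i:M_i\to Q$ and the functions $L_i:M_i\to\R$ are locally Lipschitz, each $U_i$ is Riemannian, and closed constraint sets $S_i\subset M_i$ are given for $0\le i\le n$.}

\begin{definition}
A control $\s{u}=(u_i)_{i=0}^{n-1}$ is \emph{admissible} if its state sequence satisfies $x_i\in S_i$ for all $i$. The set of admissible controls is denoted by $\cA$.
\end{definition}

The set $\cA$ is closed in $\prod U_i$. Closed subsets of Riemannian manifolds carry the ambient distance, truncated at $1$, and products carry the product Riemannian metric. We say that there are \emph{only control constraints} if $S_n=Q$ and $S_i=\{(q,u)\in M_i:u\in\U_i\}$ for closed sets $\U_i\subset U_i$. Then $\cA=\cU:=\prod\U_i$.

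\subsubsection{Nonsmooth Analysis}

We follow \cite{kipka,ledyaev}. A Fr\'echet subgradient of a lower semicontinuous function $f$ at $x$ is a covector $d\vartheta(x)$, where $\vartheta$ is $C^1$ and $f-\vartheta$ has a local minimum at $x$. The limiting subdifferential $\pL f(x)$ consists of limits of Fr\'echet subgradients at points $x_j\to x$ with $f(x_j)\to f(x)$. If $\chi_S$ is the indicator function of a closed set, then $N^L_S:=\pL\chi_S$, and the Clarke tangent cone $T^C_S$ is the polar of $N^L_S$. For locally Lipschitz $f$, the lower Dini derivative is given in a chart by $\underline Df(x;v)=\liminf_{t\downarrow0}(f(x+tv)-f(x))/t$.

We use the following facts \cite{clarke,mordukhovich}. If $f$ is locally Lipschitz and $g$ is lower semicontinuous, then $\pL(f+g)\subset\pL f+\pL g$, with equality when $f$ is $C^1$. The convex hull $\co\pL f$ is Clarke's gradient, which is compact-valued and upper semicontinuous and satisfies the mean value theorem. The Clarke tangent cone of a product is the product of the Clarke tangent cones. We also use that a Lipschitz function on a subset of $\R^d$ extends to $\R^d$ with the same constant.

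A function is \emph{flat} at $x$ if for every $\ve>0$ it is $\ve$-Lipschitz near $x$. Adding such a function does not change $\pL f(x)$. If $F$ is locally Lipschitz and $p\in T^*_{F(x)}Q$, we write $\langle p,F\rangle$ for $\vartheta\circ F$, where $\vartheta$ is any $C^1$ function with $d\vartheta(F(x))=p$. Two choices differ by a function which is flat at $x$.

\subsubsection{Cohomology}

Fix a field of coefficients. We write $H^*$ for Alexander--Spanier cohomology and $H^*_c$ for its version with compact supports, so that $H^k(Y,Z)=H^k_c(Y\setminus Z)$ for a compact pair. We need three standard facts about locally compact metric spaces; see \cite[Chapter II]{bredon} and \cite[Chapter 6]{spanier}.

\begin{enumerate}
\item[(H1)] If $\emptyset=E_0\subset E_1\subset\dots\subset E_m=E$ are closed in $E$ and $H^k_c(E)\ne0$, then $H^k_c(E_j\setminus E_{j-1})\neq0$ for some $j$.
\item[(H2)] Let $Y,Z$ be closed subsets of a compact metric space with $H^k_c(Y\setminus Z)\ne0$. Suppose closed sets $Y_\nu\supset Y$ \emph{shrink to} $Y$, meaning that each neighborhood of $Y$ contains $Y_\nu$ for large $\nu$, and closed sets $Z_\nu\supset Z$ shrink to $Z$. Then $H^k_c(Y_\nu\setminus Z_\nu)\ne0$ for large $\nu$.
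\item[(H3)] $H^*_c(E\times E')\cong H^*_c(E)\otimes H^*_c(E')$ as graded vector spaces.
\end{enumerate}

Fact (H1) follows from the exact sequences $H^k_c(E_j\setminus E_{j-1})\to H^k_c(E_j)\to H^k_c(E_{j-1})$, and (H3) is the K\"unneth formula. For (H2), continuity of $H^*$ shows that a nonzero class of $(Y\cup Z,Z)$ extends to a pair of compact neighborhoods. Its restriction to the intermediate pair $(Y_\nu\cup Z_\nu,Z_\nu)$ cannot vanish.

\section{Necessary Conditions for Critical Points of Degree $k$}
\label{sec:main}

Let $X$ be a locally compact metric space. For continuous functions $\phi,\psi$ on an open set $W\subset X$ we put
\[
E(\phi,\psi):=\{x\in W:\phi(x)>0\ge\psi(x)\},\qquad
C(\phi,\psi):=\{x\in W:\phi(x)\ge0\ge\psi(x)\}.
\]
The pair $(\phi,\psi)$ is \emph{$k$-essential} if $C(\phi,\psi)$ is compact and $H^k_c(E(\phi,\psi))\ne0$. It remains so when $W$ is shrunk to any open set containing $C(\phi,\psi)$.

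\begin{definition}
\label{defn:critical}
Let $f:X\to\R$ be continuous, $\Delta\ge0$, and $k\ge0$ an integer. A point $x$ is \emph{$(\Delta,k)$-critical} for $f$ on $X$ if, for every $\sigma>\Delta$, every neighborhood of $x$ contains an open set $W$ with $\sigma$-Lipschitz functions $\alpha,\beta:W\to\R$ such that $(f-\alpha,f-\beta)$ is $k$-essential.
\end{definition}

Here $E(f-\alpha,f-\beta)=\{\alpha<f\le\beta\}$. The definition thus asks for nonzero relative cohomology in degree $k$ between two sublevel sets near $x$, whose levels may have slope at most $\sigma$. A point can be critical in several degrees. We record three immediate properties.

\begin{enumerate}
\item[(P1)] On a closed subset of a Riemannian manifold, the notion is local and depends on the metric only through its value at $x$. For $\Delta=0$ it is independent of the metric and is preserved when $f$ is multiplied by a positive number.
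\item[(P2)] Suppose $x_j\to x$, the point $x_j$ is $(0,k)$-critical for $f_j$, and $f-f_j$ is $\ve_j$-Lipschitz near $x_j$ with $\ve_j\to0$. Then $x$ is $(0,k)$-critical for $f$, as one sees by adding $f-f_j$ to $\alpha$ and $\beta$. In particular, flat functions may be ignored.
\item[(P3)] If $x$ is a strict local minimizer of $f+\sigma d(\cdot,x)$ for every $\sigma>\Delta$, then $x$ is $(\Delta,0)$-critical. Indeed, $\alpha=f(x)-1$ and $\beta=f(x)-\sigma d(\cdot,x)$ give $E=C=\{x\}$ on a small ball. Hence local minimizers are $(0,0)$-critical.
\end{enumerate}

\begin{definition}
Let $S$ be a closed subset of a manifold $M$ and let $f:M\to\R$ be locally Lipschitz. The \emph{subdifferential of degree $k$} at $x\in S$ is the set $\partial^k_Sf(x)$ of covectors $d\vartheta(x)$, where $\vartheta$ is $C^1$ and $x$ is $(0,k)$-critical for $f-\vartheta$ on $S$. We omit $S$ when $S=M$.
\end{definition}

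By (P2), only the differential of $\vartheta$ at $x$ matters. The next lemma relates these sets to the familiar ones; compare \cite[Theorem 3.20]{vichery} for the ungraded case without constraints.

\begin{lemma}
\label{lem:compare}
Let $f$ be locally Lipschitz, $S$ closed, and $x\in S$.
\begin{enumerate}[(i)]
\item $\partial^0_Sf(x)=\pL(f+\chi_S)(x)\subset\pL f(x)+N^L_S(x)$.
\item If $S$ is convex near $x$ in some chart, then $\partial^k_Sf(x)\subset\co\pL f(x)+N^L_S(x)$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in a chart. By (P3), Fr\'echet subgradients of $f+\chi_S$ belong to $\partial^0_Sf$, and by (P2) so do their limits. For the remaining inclusions we subtract a linear function and consider only the covector $0$.

(i) Let $(f-\alpha,f-\beta)$ be $0$-essential, with $\beta$ $\sigma$-Lipschitz. Since $H^0_c$ consists of the locally constant functions of compact support, $E=\{\alpha<f\le\beta\}$ has a nonempty compact, relatively open subset $E'$. Let $x'$ minimize $f-\beta$ over $E'$. A point of $S$ near $x'$ satisfies $f>\alpha$, so it either lies in $E'$ or satisfies $f-\beta>0$. Thus $x'$ is a local minimizer of $f-\beta$ on $S$. By the sum rule, $\pL(f+\chi_S)(x')$ has an element of norm at most $\sigma$. If $0\in\partial^0_Sf(x)$ we may let $\sigma\to0$ and $x'\to x$, which gives $0\in\pL(f+\chi_S)(x)$.

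(ii) Suppose $0\notin\co\pL f(x)+N^L_S(x)$. Separation gives $z\in S$, as close to $x$ as we please, with $\langle\zeta,z-x\rangle<0$ for all $\zeta\in\co\pL f(x)$. The forward flow of $\dot y=z-y$ preserves $S$ locally, and near $x$ it decreases $f$ at a fixed positive rate. If $W$ and $\sigma$ are small, the same is true of $\phi=f-\alpha$ and $\psi=f-\beta$ along orbits in $W$.

Suppose $C=C(\phi,\psi)$ is compact. An orbit starting in $C$ stays in $C$ until it reaches $\{\phi=0\}$, which it does in finite time. This time depends continuously on the starting point, because $\phi$ strictly decreases. Hence $C$ deformation retracts onto $C\cap\{\phi=0\}$, and $H^*_c(E(\phi,\psi))=0$. So $0\notin\partial^k_Sf(x)$.
\end{proof}

Given a control, a number $\lambda_0$, and costates $p_i\in T^*_{q_i}Q$ for $1\le i\le n$, we define Hamiltonians near the points $x_i$ by
\[
\cH_i:=\langle p_{i+1},F_i\rangle-\lambda_0L_i\quad(0\le i\le n-1),\qquad \cH_n:=-\lambda_0\ell .
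\]
Covectors on $M_i$ are written as pairs, with the state component omitted for $i=0$ and the control component omitted for $i=n$. In \eqref{eq:main} below, the state component is the adjoint equation, the control component is the stationarity condition, and the case $i=n$ is the transversality condition.

\begin{theorem}
\label{thm:main}
Under the standing assumptions, let $\s{u}$ be $(\Delta,k)$-critical for $J$ on $\cA$. Then there exist $\lambda_0\in\{0,1\}$ and costates $\s{p}=(p_i)_{i=1}^n$ with $(\lambda_0,\s{p})\ne0$, covectors $r_i\in T^*_{u_i}U_i$, and integers $k_i\ge0$ such that
\begin{gather}
\label{eq:main}
(-p_i,r_i)\in\partial^{k_i}_{S_i}(-\cH_i)(x_i)\qquad(0\le i\le n),\\
\label{eq:budget}
\sum_{i=0}^nk_i=k,\qquad\sum_{i=0}^{n-1}\|r_i\|^2\le\lambda_0\Delta^2 .
\end{gather}
In particular, for all but at most $k$ indices $i$,
\begin{equation}
\label{eq:limiting}
(-p_i,r_i)\in\pL(-\cH_i)(x_i)+N^L_{S_i}(x_i).
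\end{equation}
If there are only control constraints, then $\lambda_0=1$.
\end{theorem}

The proof rests on two lemmas. The first finds a critical point inside any essential pair, without changing the degree.

\begin{lemma}
\label{lem:localize}
Let $(\phi,\psi)$ be $k$-essential, with $\phi-\psi$ locally Lipschitz. Then there exist $\theta\in[0,1]$ and $x\in C(\phi,\psi)$ such that $x$ is $(0,k)$-critical for $\phi_\theta:=(1-\theta)\phi+\theta\psi$.
\end{lemma}

\begin{proof}
Write $E,C$ for the two sets of the pair and $w:=\phi-\psi$, so that $\phi_\theta=\phi-\theta w$. After shrinking $W$, there is $\Lambda>0$ such that $w$ is $\Lambda$-Lipschitz and $|w|\le\Lambda$. Let $\ve=1/m$ for a positive integer $m$.

Since $w>0$ on $E$, the closed subsets $E\cap\{\phi_{j\ve^2}\le0\}$, $0\le j\le m^2$, increase from $\emptyset$ to $E$. By (H1) there are $s$ and $t=s+\ve^2$ in $[0,1]$ with $H^k_c(E\cap\{\phi_s>0\ge\phi_t\})\ne0$. Wherever $\phi_s\ge0\ge\phi_t$ we have $w\ge0$, and therefore $\phi\ge\phi_s$ and $\phi_t\ge\psi$. It follows that $E':=E(\phi_s,\phi_t)\subset E$ and $C':=C(\phi_s,\phi_t)\subset C$. Thus $(\phi_s,\phi_t)$ is $k$-essential, and
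\[
0\le\phi_s\le\Lambda\ve^2\quad\text{on }C'.
\]

Cover $C'$ by balls of radius $\Lambda\ve$ with centers $z_1,\dots,z_N\in C'$ and put
\[
\gamma_j:=\phi_s+\ve\,d(\cdot,z_j)-2\Lambda\ve^2 .
\]
At each point of $C'$ some $\gamma_j$ is nonpositive. Applying (H1) to the sets $E'\cap\{\min_{l\le j}\gamma_l\le0\}$, we find an index $j$ for which
\[
\phi':=\min\{\phi_s,\gamma_1,\dots,\gamma_{j-1}\},\qquad\psi':=\max\{\phi_t,\gamma_j\}
\]
form a $k$-essential pair. On $C(\phi',\psi')$ we have $\phi_s\ge0\ge\gamma_j$, so this set lies within distance $2\Lambda\ve$ of $z_j$. Both $\phi'-\phi_s$ and $\psi'-\phi_s$ are Lipschitz with constant $\max\{\ve,\Lambda\ve^2\}$.

Now let $(\theta,x)$ be a cluster point of $(s,z_j)$ as $m\to\infty$. Since $\phi_s-\phi_\theta$ is $\Lambda|s-\theta|$-Lipschitz, the pairs $(\phi',\psi')$ verify Definition \ref{defn:critical} for $\phi_\theta$ at $x$.
\end{proof}

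The second lemma distributes the degree over the terms of a separable sum. The difficulty is that $\alpha$ and $\beta$ need not be separable. We overcome it by passing to coordinates in which $f-\alpha$ and $f-\beta$ are monotone, and cutting into boxes.

\begin{lemma}
\label{lem:split}
Let $X_i\subset\R^{d_i}$ be locally compact and $f_i:X_i\to\R$ continuous, $0\le i\le n$. If $\bar x$ is $(0,k)$-critical for $f(x)=\sum_if_i(x_i)$ on $X=\prod_iX_i$, then there are integers $k_i\ge0$ with sum $k$ such that each $\bar x_i$ is $(0,k_i)$-critical for $f_i$ on $X_i$.
\end{lemma}

\begin{proof}
Fix $\ve>0$. For each $i$ choose linear forms $l_{i0},\dots,l_{id_i}$ on $\R^{d_i}$, of norm at most $\ve$, which span the dual space and have sum zero. Let $N=\sum_i(d_i+1)$ and define $t:X\to\R^N$ by
\[
t_{ij}(x):=f_i(x_i)+l_{ij}(x_i).
\]
Averaging over $j$ recovers $f_i(x_i)$, after which $x_i$ can be read off. Hence there are a linear map $A$ and a linear form $\mu$, with all coefficients at least $1/N$, such that
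\[
x=At(x),\qquad f(x)=\mu(t(x)).
\]

Choose $\sigma>0$ with $\sigma\|A\|\le1/N$. Take a $k$-essential pair $(\phi,\psi)=(f-\alpha,f-\beta)$ on an open set $W$ within distance $\ve$ of $\bar x$, where $\alpha,\beta$ are $\sigma$-Lipschitz, and extend $\alpha,\beta$ to the ambient space. By the choice of $\sigma$, the Lipschitz functions
\[
\Phi:=\mu-\alpha\circ A,\qquad\Psi:=\mu-\beta\circ A
\]
on $\R^N$ are nondecreasing in every coordinate. Moreover $\phi=\Phi\circ t$ and $\psi=\Psi\circ t$. Let $K\subset W$ be a compact neighborhood of $C:=C(\phi,\psi)$ in $X$.

For $h>0$ and $\tau\in\R^N$, let $[\tau]$ be the point $c\in h\mathbb{Z}^N$ with $\tau\in c+(0,h]^N$. Coordinatewise we have $[\tau]\le\tau$ and
\begin{equation}
\label{eq:round}
[\tau']\ge[\tau]\quad\text{for all $\tau'$ near $\tau$}.
\end{equation}
Put $\phi_h(x):=\Phi([t(x)])$ and $\psi_h(x):=\Psi([t(x)])$ on $K$. By monotonicity and \eqref{eq:round}, these functions are lower semicontinuous and lie below $\phi$ and $\psi$. They converge uniformly to $\phi$ and $\psi$ as $h\to0$. Their closed sublevel sets at level $0$ therefore shrink to those of $\phi$ and $\psi$ in $K$. By (H2), for small $h$ the set
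\[
E_h:=\{x\in K:\phi_h(x)>0\ge\psi_h(x)\}
\]
has $H^k_c(E_h)\ne0$. On $E_h$ we have $\phi>0$ and $\psi\le O(h)$, so $E_h$ lies in any prescribed neighborhood of $C$ once $h$ is small.

The set $E_h$ is a finite disjoint union of cells $\{x\in K:[t(x)]=c\}$. List these in order of increasing coordinate sum of $c$. By \eqref{eq:round}, the union of any initial segment of the list is closed in $E_h$. Hence (H1) provides a single cell, with corner $c$, whose $H^k_c$ is nonzero.

The closed box $\{x\in X:t(x)\in c+[0,h]^N\}$ meets $E_h$ and has diameter at most $\|A\|\sqrt Nh$. For small $h$ it is therefore contained in $K$, and is compact. Define the $\ve$-Lipschitz functions
\[
\alpha_i:=\max_j(c_{ij}-l_{ij}),\qquad\beta_i:=\min_j(c_{ij}+h-l_{ij})
\]
on $X_i$. The closed box equals $\prod_iC(f_i-\alpha_i,f_i-\beta_i)$, and the cell equals $\prod_iE(f_i-\alpha_i,f_i-\beta_i)$. By (H3) there are $k_i$ with sum $k$ such that $(f_i-\alpha_i,f_i-\beta_i)$ is $k_i$-essential for every $i$, and its compact set lies within distance $\ve$ of $\bar x_i$. One tuple $(k_i)$ occurs for arbitrarily small $\ve$, and this tuple has the required property.
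\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In this proof the given process carries bars. Choose charts about each $\bar q_i$ and $\bar u_i$, the latter with isometric differential at $\bar u_i$. Shrinking their domains backwards in $i$, we arrange that all data are Lipschitz on them and that $F_i$ maps the domain at step $i$ into the state chart at step $i+1$. By (P1) we may use Euclidean distances. Let $X_i$ be the part of $S_i$ in the chart domain, and on $X=\prod_{i=0}^nX_i$ define
\[
\cJ(x):=\sum_{i=0}^nL_i(x_i),\qquad G(x):=\big(q_{i+1}-F_i(x_i)\big)_{i=0}^{n-1},\qquad\pi(x):=\s{u}.
\]
The map $\pi$ is a homeomorphism of $\{G=0\}$ onto a neighborhood of $\bar{\s{u}}$ in $\cA$, and there $\cJ=J\circ\pi$. Introduce the Lagrangian
\[
\cL_{\lambda,\s{p},\s{r}}:=\lambda\cJ+\langle\s{p},G\rangle-\langle\s{r},\pi\rangle .
\]

We first show that for each $\sigma>\Delta$ there is a point of $X$, arbitrarily close to $\bar x$, which is $(0,k)$-critical for some $\cL_{1,\s{p},\s{r}}$ with $|\s{r}|\le\sigma$.

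Take a $k$-essential pair $(J-\alpha,J-\beta)$ on an open set $W\subset\cA$ close to $\bar{\s{u}}$, with $\alpha,\beta$ $\sigma$-Lipschitz, and extend $\alpha,\beta$ to the whole Euclidean control space. Let $\widehat E\subset\widehat C\subset\{G=0\}$ be the lifts of the two sets of this pair. Choose a small compact neighborhood $K$ of $\widehat C$ in $X$ with $\pi(K\cap\{G=0\})\subset W$. Mollifying and adding constants, we obtain smooth $\sigma$-Lipschitz functions with $\alpha\le\alpha_\nu\le\alpha+1/\nu$ and $\beta\le\beta_\nu\le\beta+1/\nu$. On $K$ put
\[
\phi_\nu:=\cJ-\alpha_\nu\circ\pi,\qquad\psi_\nu:=\cJ-\beta_\nu\circ\pi+\tfrac\nu2|G|^2 .
\]
By compactness, the sets $\{\psi_\nu\le0\}$ and $\{\phi_\nu\le0\}$ shrink, respectively, to
\[
Y:=K\cap\{G=0\}\cap\{\cJ\le\beta\circ\pi\},\qquad Z:=K\cap\{\cJ\le\alpha\circ\pi\},
\]
and $Y\setminus Z=\widehat E$. Likewise, every cluster point of the sets $\{\phi_\nu\ge0\ge\psi_\nu\}$ belongs to $\widehat C$, so these compact sets eventually lie in the interior of $K$. By (H2), for large $\nu$ the pair $(\phi_\nu,\psi_\nu)$ is $k$-essential on that interior.

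Lemma \ref{lem:localize} now gives $\theta\in[0,1]$ and $x'\in K$ which is $(0,k)$-critical on $X$ for
\begin{equation}
\label{eq:penalized}
\cJ-\gamma\circ\pi+\tfrac{\theta\nu}2|G|^2,\qquad\gamma:=(1-\theta)\alpha_\nu+\theta\beta_\nu .
\end{equation}
Set $\s{p}:=\theta\nu\,G(x')$ and $\s{r}:=\nabla\gamma(\pi x')$, so that $|\s{r}|\le\sigma$. Since $G$ is Lipschitz, the function
\[
\tfrac12|G|^2-\langle G(x'),G\rangle=\tfrac12|G-G(x')|^2-\tfrac12|G(x')|^2
\]
is flat at $x'$. So is $\gamma\circ\pi-\langle\s{r},\pi\rangle$. Hence \eqref{eq:penalized} differs from $\cL_{1,\s{p},\s{r}}$ by a flat function, and the claim follows from (P2).

Apply the claim with $\sigma_j\downarrow\Delta$ and points $x^j\to\bar x$, and divide each Lagrangian by $1+|\s{p}|$. We obtain multipliers with $\lambda^j+|\s{p}^j|=1$ and $|\s{r}^j|\le\sigma_j\lambda^j$, and we pass to a convergent subsequence. The Lagrangian is linear in the multipliers and the data are Lipschitz, so (P2) applies. After a final rescaling, $\bar x$ is $(0,k)$-critical for $\cL_{\lambda_0,\s{p},\s{r}}$, where $\lambda_0\in\{0,1\}$, $(\lambda_0,\s{p})\ne0$, and $|\s{r}|\le\lambda_0\Delta$.

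This function is separable:
\[
\cL_{\lambda_0,\s{p},\s{r}}(x)=\sum_{i=0}^n\Big(-\cH_i(x_i)-\big\langle(-p_i,r_i),x_i\big\rangle\Big).
\]
Lemma \ref{lem:split} therefore yields \eqref{eq:main} and \eqref{eq:budget}. At most $k$ of the $k_i$ are positive, and Lemma \ref{lem:compare}(i) gives \eqref{eq:limiting} at the other indices.

Finally, suppose that there are only control constraints and $\lambda_0=0$. Then $\s{r}=0$. If $i$ is the largest index with $p_i\ne0$, then $\cH_i=0$, so $\bar x_i$ is $(0,k_i)$-critical for $\langle p_i,q\rangle$ on the product set $S_i$. By Lemma \ref{lem:split}, $\bar q_i$ is critical in some degree for a nonzero linear function on an open set. This contradicts Lemma \ref{lem:compare}(ii).
\end{proof}

\subsection{Conditions in Terms of the Descent Cone}

We now return to the infinitesimal setting of \cite{kipka}. Below, $\widetilde H_*$ denotes reduced singular homology over the chosen field. Directional differentiability of $J$ holds, for instance, when all data are piecewise $C^1$.

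\begin{theorem}
\label{thm:dini}
Under the standing assumptions, suppose there are only control constraints. Let $\s{u}\in\cU$ and $\Delta\ge0$, and assume one of the following:
\begin{enumerate}[(a)]
\item $k=0$ and $D_\Delta(\s{u})=\emptyset$;
\item $k\ge1$, $J$ is directionally differentiable at $\s{u}$, and $\widetilde H_{k-1}(D_\Delta(\s{u}))\ne0$.
\end{enumerate}
Then there exist costates $p_i$, covectors $c_i\in T^*_{u_i}U_i$, and numbers $\Delta_i\ge0$ with $\sum_i\Delta_i^2\le\Delta^2$ such that, with $\lambda_0=1$,
\begin{align}
\label{eq:dini1}
(-p_i,c_i)&\in\co\pL(-\cH_i)(x_i)&&(0\le i\le n),\\
\label{eq:dini2}
-\Delta_i\|v\|&\le\langle c_i,v\rangle\quad\text{for all }v\in T^C_{\U_i}(u_i)&&(0\le i\le n-1).
\end{align}
The convex hull in \eqref{eq:dini1} can be omitted for all but at most $k$ indices.
\end{theorem}

\begin{proof}
Use charts centered at $u_i$ with isometric differential there, and replace $\U_i$ near $0$ by the closed convex cone $\cK_i:=T^C_{\U_i}(u_i)$. We claim that $0$ is $(\Delta,k)$-critical for $J$ on $\cK:=\prod\cK_i=T^C_\cU(\s{u})$.

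In case (a), let $\sigma>\Delta$. Suppose nonzero $v_j\in\cK$ tend to $0$ with $J(v_j)\le J(0)-\sigma|v_j|$. Since $J$ is Lipschitz, any cluster point of $v_j/|v_j|$ would belong to $D_\Delta(\s{u})$. There is thus no such sequence, and (P3) proves the claim.

In case (b), put
\[
g(v):=J(v)-J(0)+\Delta|v|,\qquad g_0(v):=\underline DJ(0;v)+\Delta|v| .
\]
The function $g_0$ is continuous and positively homogeneous, and $g-g_0=o(|v|)$. The cone $D:=D_\Delta(\s{u})=\cK\cap\{g_0<0\}$ is open in a convex set, so its singular and Alexander--Spanier cohomologies agree. Normalizing a nonbounding cycle, we obtain a compact set $Y\subset D$ of unit vectors and a reduced class $\omega\in\widetilde H^{k-1}(D)$ whose restriction to $\rho Y$ is nonzero for every $\rho>0$.

Take any $\ve>0$ with $g_0\le-2\ve$ on $Y$, and then any $\rho>0$ so small that $|g-g_0|<\ve\rho$ for $|v|\le2\rho$. Consider the compact sets
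\begin{align*}
A&:=\{v\in\cK:|v|\le2\rho,\ g(v)\le\ve(\rho-|v|)\},\\
B&:=\{v\in\cK:|v|\le2\rho,\ g(v)\le-\ve\rho\}.
\end{align*}
Then $\rho Y\subset B\subset A\cap D$ and $[0,\rho]Y\subset A$. If $\omega|_B$ extended to $A$, its restriction to $\rho Y$ would factor through the contractible set $[0,\rho]Y$ and would vanish. Hence $H^k_c(A\setminus B)=H^k(A,B)\ne0$. Now $A\setminus B=\{\alpha<J\le\beta\}$ for the $(\Delta+\ve)$-Lipschitz functions
\[
\alpha(v):=J(0)-\Delta|v|-\ve\rho,\qquad\beta(v):=J(0)-\Delta|v|+\ve(\rho-|v|),
\]
and $\alpha\le\beta$ only where $|v|\le2\rho$. So $(J-\alpha,J-\beta)$ is $k$-essential, which proves the claim.

Theorem \ref{thm:main} now applies to the modified problem, with $\lambda_0=1$. By Lemma \ref{lem:compare} we can write $r_i=c_i+\eta_i$, where $\eta_i$ is in the polar of $\cK_i$ and \eqref{eq:dini1} holds, without the convex hull whenever $k_i=0$. For $v\in\cK_i$ we have $\langle c_i,v\rangle\ge\langle r_i,v\rangle$, and this gives \eqref{eq:dini2} with $\Delta_i=\|r_i\|$.
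\end{proof}

When the maps $F_i$ are $C^1$, inclusion \eqref{eq:dini1} means that there are $(a_i,b_i)\in\co\pL L_i(x_i)$ with
\begin{equation}
\label{eq:smooth}
p_n=-a_n,\qquad p_i=-a_i+D_qF_i(x_i)^*p_{i+1},\qquad c_i=b_i-D_uF_i(x_i)^*p_{i+1},
\end{equation}
and all but at most $k$ of these pairs lie in $\pL L_i(x_i)$. Case (a) is then \cite[Theorem 2.2]{kipka}, with the bound $\max_i\Delta_i\le\Delta$ strengthened to $\sum_i\Delta_i^2\le\Delta^2$.

\section{Applications}
\label{sec:applications}

We first derive a maximum condition under convexity assumptions. We then show that the classical minimax constructions produce controls to which Theorem \ref{thm:main} applies, and use them in discrete mechanics.

\subsection{Maximization of the Hamiltonian}

The following assumptions are modeled on \cite[Section 3.1]{kipka}.

\textbf{Assumptions ($\mathsf{A}$):} There are only control constraints, $U_i=\R^{m_i}$, the sets $\U_i$ are convex, and each $L_i(q,\cdot)$ is convex. Moreover $F_i=\mathcal{E}\circ f_i$, where $\mathcal E$ is a $C^1$ map from a vector bundle over $Q$ into $Q$, the map $f_i$ is $C^1$, and $f_i(q,\cdot)$ is an affine map into the fibre over $q$.

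We write $\mathcal{E}_i'$ for the derivative of $\mathcal E$ along the fibre at $f_i(q_i,u_i)$.

\begin{theorem}
Suppose that the standing assumptions and \textnormal{($\mathsf A$)} hold and that $\s{u}$ is $(0,k)$-critical for $J$ on $\cU$. Then there are $(a_i,b_i)\in\co\pL L_i(x_i)$, all but at most $k$ of them in $\pL L_i(x_i)$, such that for the costates given by \eqref{eq:smooth} each $u_i$ maximizes
\[
w\mapsto\big\langle(\mathcal E_i')^*p_{i+1},f_i(q_i,w)\big\rangle-L_i(q_i,w)\qquad\text{over }\U_i .
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} and Lemma \ref{lem:compare} give \eqref{eq:smooth} with $\langle c_i,w-u_i\rangle\ge0$ for all $w\in\U_i$. The inequality $\langle b_i,w-u_i\rangle\le L_i(q_i,w)-L_i(q_i,u_i)$ holds for Fr\'echet subgradients by convexity, and it is preserved by limits and convex combinations. Since $f_i$ is affine in the control,
\[
D_uF_i(x_i)(w-u_i)=\mathcal E_i'\big(f_i(q_i,w)-f_i(q_i,u_i)\big).
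\]
These three relations together give the maximum condition.
\end{proof}

\subsection{Mountain Passes and Minimax Controls}

Write $\cA^b:=\{\s{u}\in\cA:J(\s{u})\le b\}$. The levels in the next theorem are the usual ones, and part (iii) is the argument of Lusternik and Schnirelmann. What we need is that they yield critical points of a specified degree.

\begin{theorem}
\label{thm:minimax}
Under the standing assumptions, suppose every set $\cA^b$ is compact.
\begin{enumerate}[(i)]
\item Let $c$ be the infimum of the numbers $b$ for which two given controls $\s{u}',\s{u}''\in\cA$ lie in one connected component of $\cA^b$. If $\max\{J(\s{u}'),J(\s{u}'')\}<c<\infty$, then there is a $(0,1)$-critical control of cost $c$.
\item Let $\cA$ be compact and $0\ne\xi\in H^k(\cA)$. Then there is a $(0,k)$-critical control of cost $c(\xi):=\inf\{b:\xi|_{\cA^b}\ne0\}$.
\item If in (ii) we have $\xi=\xi'\smile\eta$ with $\deg\eta>0$, then $c(\xi')\le c(\xi)$. In case of equality there are infinitely many $(0,k)$-critical controls of that cost.
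\end{enumerate}
Each of these controls has multipliers $(\lambda_0,\s{p})\neq0$ satisfying \eqref{eq:limiting} with $\s{r}=0$, except at no more than one step in (i) and no more than $k$ steps in (ii) and (iii).
\end{theorem}

\begin{proof}
In (i), take $\max\{J(\s{u}'),J(\s{u}'')\}<a<c<b$. Since $\cA^a$ is compact and the two controls lie in different components of it, some locally constant function on $\cA^a$ separates them. It has no locally constant extension to $\cA^b$, so $H^1(\cA^b,\cA^a)\ne0$. In (ii), for $a<c(\xi)<b$ the class $\xi$ is nonzero on $\cA^b$ and zero on $\cA^a$, so $H^k(\cA^b,\cA^a)\ne0$.

In both cases $(J-a,J-b)$ is essential in the stated degree. Lemma \ref{lem:localize} gives a critical control of that degree with cost in $[a,b]$. We let $b-a\to0$ and use compactness and (P2).

The inequality in (iii) is clear. Suppose both levels equal $c$ and only finitely many $(0,k)$-critical controls have cost $c$. By continuity of $H^*$, the class $\eta$ vanishes on a compact neighborhood $V$ of this finite set. Choose a Lipschitz function $\rho:\cA\to[0,1]$ which vanishes off $V$ and equals $1$ on an open neighborhood $V'$ of the set. For $\delta>0$ put $\alpha:=c-\delta+3\delta\rho$ and $\beta:=c+\delta$.

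The set $Z:=\cA^{c+\delta}\cap\{J\le\alpha\}$ lies in $\cA^{c-\delta}\cup V$. Thus $\xi'\smile\eta$ vanishes on $Z$ but not on $\cA^{c+\delta}$, and $(J-\alpha,J-\beta)$ is $k$-essential. Its compact set misses $V'$, where $\alpha>\beta$. Apply Lemma \ref{lem:localize}, let $\delta\to0$, and use (P2). We obtain a $(0,k)$-critical control of cost $c$ outside $V'$, a contradiction.

The last assertion is Theorem \ref{thm:main}.
\end{proof}

\subsection{Lie Groups and Nonsmooth Variational Integrators}

Let $Q=U_i=\mathsf G$ be a Lie group, with dynamics $g_{i+1}=g_iu_i$ and $n\ge2$, and fix both endpoints $g_0$ and $g_n$. Covectors are identified with elements of $\mathfrak g^*$ by left translation. For a step size $h>0$, a $C^1$ kinetic energy $K$, and a locally Lipschitz potential $\varphi$, consider the action sum
\begin{equation}
\label{eq:action}
J(\s{u})=\sum_{i=0}^{n-1}h\big(K(u_i)-\varphi(g_i)\big).
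\end{equation}
With fixed endpoints this differs by a constant from the sum studied for $C^2$ data in \cite[Section 3.2]{kipka}.

\begin{theorem}
If a path is $(0,k)$-critical for \eqref{eq:action} among paths with the given endpoints, then the momenta $p_{i+1}=h\,dK(u_i)$ satisfy
\begin{equation}
\label{eq:momentum}
\mathrm{Ad}(u_i^{-1})^*p_{i+1}-p_i\in\partial^{j_i}(-h\varphi)(g_i)\qquad(1\le i\le n-1)
\end{equation}
for some integers $j_i\geq 0$ with $\sum_ij_i\le k$. For $\mathsf G=SO(3)$ and each $0\le m\le3(n-1)$, any two endpoints are joined by at least $m+1$ distinct paths satisfying \eqref{eq:momentum} with $\sum_ij_i\le m$.
\end{theorem}

\begin{proof}
The partial derivatives of $(g,u)\mapsto gu$ are $\mathrm{Ad}(u^{-1})$ and the identity. Apply Theorem \ref{thm:main}. For $i<n$, the function which is critical at step $i$ is, in a chart and up to a flat term, the sum of a function of $g$ and a linear function of $u$. The latter has differential $\lambda_0h\,dK(u_i)-p_{i+1}$.

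By Lemma \ref{lem:split} both summands are critical, in degrees at most $k_i$. Lemma \ref{lem:compare}(ii) then gives $p_{i+1}=\lambda_0h\,dK(u_i)$ for all $i$, which forces $\lambda_0=1$. Criticality of the function of $g$ is \eqref{eq:momentum}.

For $SO(3)$ the admissible set is homeomorphic to $(\R P^3)^{n-1}$. Over $\mathbb Z/2$ it carries $3(n-1)$ classes of degree one with nonzero product. Apply Theorem \ref{thm:minimax} to the partial products of degrees $0,\dots,m$. Either their $m+1$ levels are distinct, or some level carries infinitely many critical paths of degree at most $m$.
\end{proof}

Suppose that $\varphi$ is the maximum of finitely many $C^1$ potentials. Then every element of $\pL(-\varphi)(g)$ is the force of one active potential. A critical path of degree $k$ therefore obeys the update rule of a single smooth potential at all but at most $k$ nodes.

\section{Sharpness of the Necessary Conditions}
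\label{sec:sharp}

We show first that every distribution of the degree over the controlled steps can occur.

\begin{proposition}
\label{prop:cone}
Let $m\ge1$ and $\xi\in\R^m$ with $|\xi|<1$. Then $\xi\in\partial^j(-|\cdot|)(0)$ if and only if $j=m$.
\end{proposition}

\begin{proof}
Let $f(v)=-|v|-\langle\xi,v\rangle$. For small $\delta>0$ the set $\{-\delta<f\le0\}$ is a small open convex set, so $0$ is $(0,m)$-critical.

Conversely, let $(f-\alpha,f-\beta)$ be $j$-essential, where $\alpha,\beta$ have Lipschitz constants less than $1-|\xi|$, and extend $\alpha,\beta$ to $\R^m$. Both $f-\alpha$ and $f-\beta$ decrease along rays from $0$. So each of the open sets $O_1=\{f>\alpha\}$ and $O_2=O_1\cap\{f>\beta\}$ is empty or star-shaped. By Poincar\'e duality, $H^*_c(O_1)$ is concentrated in degree $m$, and $H^*_c(O_2)\to H^*_c(O_1)$ is an isomorphism if $O_2\ne\emptyset$. In either case $H^*_c(O_1\setminus O_2)$ is concentrated in degree $m$.

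The set $E$ of the original pair is the intersection of $O_1\setminus O_2$ with the open set $W$, and also with the compact set $C$ of that pair. It is thus open and closed in $O_1\setminus O_2$, and $j=m$.
\end{proof}

Now let $m_0,\dots,m_{n-1}$ be any nonnegative integers with sum $k$. Take $Q$ to be a point, $U_i=\R^{m_i}$, $L_i=-|u|$, and no constraints. The control $\s{u}=0$ is $(0,k)$-critical, because $\{-\delta<J\le0\}$ is a small open convex subset of $\R^k$. By Proposition \ref{prop:cone}, condition \eqref{eq:main} holds only with $k_i=m_i$. In particular, if $k$ of the $m_i$ equal $1$, then \eqref{eq:limiting} fails at exactly $k$ steps.

The next result shows that, in the normal case with $\Delta=0$, every pair of costates allowed by \eqref{eq:main} at a single step is needed by some problem.

\begin{proposition}
Let $L$, $F$, and $S\subset Q\times U$ satisfy the standing assumptions, and let
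\[
(-p,0)\in\partial^k_S\big(L-\langle p',F\rangle\big)(q,u).
\]
There is a problem with $n=2$ and $(L_1,F_1,S_1)=(L,F,S)$, whose other steps are smooth and unconstrained, which has a $(0,k)$-critical control with $x_1=(q,u)$. For this control, nontriviality and the classical equations at steps $0$ and $2$ force $\lambda_0=1$, $p_1=p$, and $p_2=p'$.
\end{proposition}

\begin{proof}
Choose smooth functions $\vartheta,\vartheta'$ on $Q$ with $d\vartheta(q)=p$ and $d\vartheta'(F(q,u))=p'$. Put $U_0=Q$, $F_0(q_0,w)=w$, $L_0(q_0,w)=\vartheta(w)$, and $\ell=-\vartheta'$. Then $\cA=S$ and $J=\vartheta+L-\vartheta'\circ F$, so $(q,u)$ is $(0,k)$-critical by hypothesis. The equations at steps $0$ and $2$ read $p_1=\lambda_0p$ and $p_2=\lambda_0p'$.
\end{proof}

\subsection{Discussion}

We end with two examples which explain the form of the results.

For nonconvex constraints, the condition at an exceptional step cannot be replaced by Clarke's. Take $n=1$ and $J(u)=u^1$ on the cusp
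\[
\U_0=\{u\in\R^2:|u^2|=(u^1)^2,\ -1\le u^1\le0\}.
\]
Theorem \ref{thm:minimax}(i), applied to the two minimizers $(-1,\pm1)$, shows that the origin is $(0,1)$-critical, so Theorem \ref{thm:main} holds there. However, the Clarke tangent cone at the origin is the ray spanned by $(-1,0)$, along which $J$ decreases. The usual stationarity condition therefore fails even after convexification.

Directional differentiability cannot be dropped from Theorem \ref{thm:dini}(b). Let $Q$ be a point, let each $U_i$ be a small disc about $0\in\R^2$, and set
\[
L_i(u)=\big\langle e\big(\log\log(1/|u|)\big),u\big\rangle,\qquad e(s)=(\cos s,\sin s),\qquad L_i(0)=0.
\]
Away from $0$, the gradient of $L_i$ differs from $e(\log\log(1/|u|))$ by at most $1/\log(1/|u|)$, and there are no Fr\'echet subgradients at $0$. Thus $L_i$ is Lipschitz and $\pL L_i(0)$ is the unit circle. Moreover $\underline DJ(0;\s{v})=-|\sum_iv_i|$, so $D_0(0)$ has the homotopy type of a circle, which corresponds to $k=2$. Yet all $n$ controlled steps require the convex hull. Here the lower Dini derivative combines information from different scales, which Definition \ref{defn:critical} keeps apart.

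\end{document}
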